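# Sharp Bounds on Treatment Effect Distributions via Approximate Rank Stickiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula model for the potential outcomes point identifies the treatment effect distribution, but the data cannot check the model. For scalar outcomes with arbitrary marginals, we determine what remains identified when the model describes rank violations only approximately. The main object is the conditional law, given the treated rank, of the share of the population that overtakes an individual. If this law lies between two continuous envelopes, the worst-case probability of harm has a closed form: a monotone inversion followed by a running maximum. If the local odds of a rank violation lie between those of two envelopes, the identified set of each tail probability is a closed interval. Its endpoints are attained by copulas that switch at most once between the extreme odds at each treated rank. For marginals with positive densities on a compact interval, we let the odds differ by a factor $\Gamma$ from those of the Bregman-Sinkhorn copula. The resulting sharp bounds run from point identification at $\Gamma=1$ to the Makarov bounds as $\Gamma\to\infty$. They stay within $5\sqrt{\Gamma-1}$ of the point identified distribution, uniformly in the marginals and in the stickiness parameter. Sharpness is pointwise in the effect threshold.

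***Keywords—*** treatment effect distribution, partial identification, rank violation, cross ratio, copula, sensitivity analysis.

## 1 Introduction

A trial can show that a drug improves every quantile of the outcome and still leave open whether it hurts most patients. The share of people hurt is a feature of the Treatment Effect Distribution (TED), the law of $Y_1-Y_0$. Randomization reveals only the two marginals of $(Y_0,Y_1)$.

With no further assumption, the TED is known up to the bounds of Makarov (1982) and Rüschendorf (1982); see Fan and Park (2010) and Zhang and Richardson (2025). Rank preservation gives a single answer, but is hard to defend (Heckman et al., 1997). Liang (2026) obtains a single answer while allowing rank violations. His Bregman-Sinkhorn copula is determined by the marginals and a stickiness parameter $\rho$. He and Li (2026) use parametric copulas in a similar way for ordinal outcomes. Varying such a parameter explores one curve in an infinite-dimensional set of copulas, all of which fit the data equally well.

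Nonparametric restrictions have also been studied. Frandsen and Lefgren (2021) and Mandel and Rodan (2026) impose qualitative positive dependence. Masten and Poirier (2020) allow a given fraction of the population to violate rank preservation. Christensen and Connault (2023) optimize numerically over divergence neighborhoods of a latent distribution.

This paper derives sharp bounds under quantitative restrictions on the rank violations themselves. Let $(U,V)$ be an individual's ranks under control and treatment. Let $N$ be the share of the population ranked below this individual under control and above this individual under treatment. When the law of $N$ given $V$ is continuous, it determines the copula through a scalar differential equation, and every such law produces the correct marginals. Bounding the TED thus becomes a control problem with no marginal constraints. We obtain three main results.

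First, suppose that the conditional distribution function of $N$ lies between continuous envelopes $H^-\le H^+$. Then, for arbitrary marginals,
$$
\inf\ \mathbb P(Y_1-Y_0\ge t)=\mathbb P_{C^-}\bigl(U\le \bar a_t(V)\bigr),
$$
where $C^-$ is the copula of the lower envelope and $\bar a_t$ is an explicit running maximum (Theorem 4.1). In particular, the assumption that ranks are *at least* as sticky as under the Bregman-Sinkhorn copula gives a sharp bound that can be read off that copula.

Second, suppose that the local odds of a rank violation are bounded above and below, in the manner of Rosenbaum's (2002) model for treatment assignment. The identified set of $\mathbb P(Y_1-Y_0\ge t)$ is then a closed interval. Both endpoints are attained within explicit families indexed by one function of one variable (Theorem 4.3).

Third, we center these restrictions at the Bregman-Sinkhorn copula, for marginals with positive densities on a compact interval. The bounds then connect Liang's point identified TED to the Makarov bounds. Their distance from the former is controlled uniformly in $\rho\in(0,1)$, and their slope at $\Gamma=1$ is explicit (Theorem 4.4).

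The results have three limits. Each bound is sharp at one threshold $t$ at a time. The closed form covers one tail, and the other tail needs the mirror-image assumption. For general $\Gamma$, the endpoints in Theorem 4.3 still require an optimization over one function, for which we claim no efficient global algorithm.

Two of our tools are known. The variable $N$ is a continuum version of the Lehmer code of a permutation, and Kenyon et al. (2020) reconstruct a permuton from the equivalent insertion measures. The local odds are the cross ratio of Oakes (1989), in the orientation used for truncated data by Chaieb et al. (2006). To our knowledge, the extremal results built on them here are new.

We use the following notation. The marginals $\mu,\nu$ on $\mathbb R$ have distribution functions $F,G$. We write $Y_0=F^{-1}(U)$ and $Y_1=G^{-1}(V)$, where $(U,V)$ has copula $C$. If the marginals have atoms, our assumptions refer to these latent ranks. Put
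$$
Q(u,v):=\mathbb P(U\le u,V>v),\qquad K(u\mid v):=\mathbb P(U\le u\mid V=v),
$$
so that $Q(u,v)=u-\int_0^vK(u\mid s)\,ds$. The function $b_t(v):=F(G^{-1}(v)-t)$ is nondecreasing, and
$$
B_t(C):=\mathbb P(Y_1-Y_0\ge t)=\mathbb P\bigl(U\le b_t(V)\bigr)=\int_0^1K(b_t(v)\mid v)\,dv. \tag{1.1}
$$
The probability of harm is $1-B_0(C)$. We drop the subscript $t$ in proofs.

## 2 Rank Violations and Copulas

### 2.1 The Violation Kernel

Two independent individuals form a rank violation if $(U-U')(V-V')<0$. The share of the population that overtakes a given individual is $N:=Q(U,V)$. A violation has probability $2\,\mathbb EN$, so rank preservation means $N=0$ almost surely.

**Definition 2.1** (Violation kernel). A *kernel* is a Borel function $H_v(q)$ of $(v,q)\in[0,1)\times\mathbb R$ such that each $H_v$ is a continuous distribution function with $H_v(0)=0$ and $H_v(1-v)=1$. A copula has kernel $H$ if $\mathbb P(N\le\cdot\mid V=v)=H_v$ for almost every $v$.

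Each kernel defines the equation
$$
\dot x(v)=-H_v(x(v)). \tag{2.1}
$$
Absolutely continuous solutions exist by Carathéodory's theorem. Since $H_v$ is nondecreasing, we have the following *comparison principle*: if $\dot x\le -H_v(x)$ and $\dot y\ge -H_v(y)$ almost everywhere, then $(x-y)_+$ is nonincreasing.

Solutions are therefore unique forward in time. Write $\Phi_{s,v}(q)$ for the solution at time $v\ge s$ that starts from $q$ at time $s$. Comparison and $0\le H\le1$ give
$$
\Phi_{s,v}(q)\text{ and }q-\Phi_{s,v}(q)\text{ are nondecreasing in }q,\qquad
|\Phi_{s,v}(q)-\Phi_{s',v}(q')|\le|q-q'|+|s-s'|. \tag{2.2}
$$

**Proposition 2.2** (Kernels identify copulas). *Every kernel $H$ is the kernel of exactly one copula $C_H$. For this copula,*
$$
Q(u,v)=\Phi_{0,v}(u),\qquad K(u\mid v)=H_v(Q(u,v)).
$$

This is essentially the reconstruction of Kenyon et al. (2020). A short proof is in the appendix.

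### 2.2 Odds of a Rank Violation

**Proposition 2.3** (Local odds). *Let $C$ have a density $c$ with $M^{-1}\le c\le M$, and put $J(u,v):=\int_v^1c(u,w)\,dw$. Then $C$ has a kernel $H$. For two independent individuals, the conditional odds of a rank violation given $\max(U,U')=u$ and $\min(V,V')=v$ are, almost everywhere,*
$$
\frac{c(u,v)\,Q(u,v)}{J(u,v)\,K(u\mid v)}=\omega\bigl(v,Q(u,v)\bigr),\qquad \omega(v,q):=q\,\partial_q\log H_v(q).
$$
*Moreover, $M^{-4}\le\omega\le M^4$.*

Under independence, $H_v(q)=q/(1-v)$ on $[0,1-v]$ and $\omega\equiv1$. Smaller odds mean stickier ranks.

## 3 Approximate Rank Stickiness

### 3.1 Two Sensitivity Models

Let $H^-\le H^+$ be kernels. Their copulas, quadrant functions and flows are denoted $C^\pm$, $Q^\pm$ and $\Phi^\pm$. The larger kernel has fewer violations.

**Definition 3.1** (Distribution band). The class $\mathcal D(H^-,H^+)$ consists of all copulas, with or without a density, such that for almost every $v$,
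$$
H^-_v(q)\le\mathbb P(N\le q\mid V=v)\le H_v^+(q)\quad\text{for all }q.
$$
We also allow $H^+\equiv1$, which removes the upper restriction. In that case we set $Q^+(u,v):=(u-v)_+$.

The appendix shows that membership is equivalent to the following condition: for almost every $v$,
$$
H_v^-(Q(u,v))\le K(u\mid v)\le H_v^+(Q(u,v))\quad\text{for all }u\in[0,1]. \tag{3.1}
$$

**Definition 3.2** (Odds band). Let $H^\pm$ be kernels such that, on $(0,\infty)$, $H_v^-$ is positive and $H_v^+/H_v^-$ is nonincreasing. The class $\mathcal O(H^-,H^+)$ consists of the copulas $C_H$ such that, for almost every $v$,
$$
H_v/H_v^-\text{ is nonincreasing and }H_v/H_v^+\text{ is nondecreasing on }(0,\infty).
$$

Taking logarithmic derivatives, the condition says that the odds $\omega$ lie between those of the two envelopes. Odds are compared at equal values of the treated rank $v$ and the overtaking share $q$. Both ratios equal one at $q=1-v$, so $\mathcal O(H^-,H^+)\subset\mathcal D(H^-,H^+)$.

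### 3.2 Connection to the Bregman-Sinkhorn Copula

**Assumption 3.3.** The marginals have strictly positive densities on a compact interval $\mathcal Y$, and $\rho\in(0,1)$.

Put $\epsilon=(1-\rho)/\rho$. The Bregman-Sinkhorn copula $C_\rho$ of Liang (2026) has density
$$
c_\rho(u,v)=\exp\Bigl(\frac{F^{-1}(u)G^{-1}(v)-\phi_\rho(F^{-1}(u))-\psi_\rho(G^{-1}(v))}{\epsilon}\Bigr), \tag{3.2}
$$
where the Sinkhorn potentials $\phi_\rho,\psi_\rho$ are Lipschitz functions that make both margins uniform. Under Assumption 3.3, $c_\rho$ is continuous and positive on $[0,1]^2$. Let $H^\rho$ be its kernel.

The class $\mathcal D(H^\rho,1)$ says that ranks are at least as sticky as under $C_\rho$: at every treated rank, $N$ is stochastically no larger than under $C_\rho$. It contains both $C_\rho$ and rank preservation.

For two-sided misspecification, take $\Gamma\ge1$ and set
$$
H^-=(H^\rho)^\Gamma,\qquad H^+=(H^\rho)^{1/\Gamma}.
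$$
Call the resulting classes $\mathcal O_\Gamma\subset\mathcal D_\Gamma$. Writing $\omega_\rho$ for the odds of $C_\rho$, the class $\mathcal O_\Gamma$ is described by
$$
\Gamma^{-1}\le\omega/\omega_\rho\le\Gamma.
$$
By Proposition 2.2, both classes reduce to $\{C_\rho\}$ at $\Gamma=1$.

## 4 Identification and Stability

### 4.1 A Closed Form for the Worst Case

For $s,v\in(0,1)$, define
$$
a_t(s):=\min\bigl\{u\in[0,1]:Q^-(u,s)=Q^+(b_t(s),s)\bigr\},\qquad
\bar a_t(v):=\sup_{0<s\le v}a_t(s).
$$
The minimum exists because $Q^-(\cdot,s)$ maps $[0,1]$ continuously onto $[0,1-s]$.

**Theorem 4.1** (Sharp bound in a distribution band). *For arbitrary marginals, envelopes as in Definition 3.1, and every $t\in\mathbb R$,*
$$
\inf_{C\in\mathcal D(H^-,H^+)}B_t(C)=\mathbb P_{C^-}\bigl(U\le\bar a_t(V)\bigr).
$$

The lower bound below is a form of the minimality property of Skorokhod's (1961) reflection.

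*Proof.* Put $f(s):=Q^+(b(s),s)$ and $\kappa(v):=Q^-(\bar a(v),v)$. The right side of the theorem equals $\int_0^1H_v^-(\kappa(v))\,dv$. Also,
$$
f\le\kappa,\qquad \Phi^-_{s,v}(\kappa(s))=Q^-(\bar a(s),v)\le\kappa(v)\quad(s\le v). \tag{4.1}
$$

*Lower bound.* Let $C\in\mathcal D(H^-,H^+)$. By (3.1) and comparison,
$$
Q\ge Q^+,\qquad Q(u,v)\le\Phi^-_{s,v}(Q(u,s))\quad(s\le v). \tag{4.2}
$$
When $H^+\equiv1$, the first inequality holds for every copula.

Fix $0<s_1<\dots<s_n<s_{n+1}=1$. For $i\le n$ let $E_i:=\{U\le b(\min(V,s_i))\}$, and set
$$
o_i:=\mathbb P(U\le b(V),\,V\le s_i),\qquad m_i:=\mathbb P(E_i)=o_i+Q(b(s_i),s_i),
$$
with $o_{n+1}=B(C)$. The events $E_i$ increase with $i$ and are contained in $\{U\le b(V)\}$. Hence (4.2) gives $o_1\ge0$, $m_1\ge f(s_1)$, and
$$
\begin{aligned}
o_{i+1}&\ge m_i-Q(b(s_i),s_{i+1})\ge m_i-\Phi^-_{s_i,s_{i+1}}(m_i-o_i) &&(i\le n),\\
m_{i+1}&\ge\max\{m_i,\ o_{i+1}+f(s_{i+1})\} &&(i<n).
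\end{aligned} \tag{4.3}
$$
By (2.2), the last expression in each line is nondecreasing in both $m$ and $o$.

Now define the same quantities with $C$ replaced by $C^-$ and $b$ replaced by the step function $\bar a_n(v):=\max\{a(s_i):s_i\le v\}$, where $\max\emptyset=0$. Keep $f$ unchanged. Since $Q^-(a(s_i),s_i)=f(s_i)$, these quantities satisfy the initial conditions and (4.3) with equality. Induction yields
$$
B(C)\ge\mathbb P_{C^-}\bigl(U\le\bar a_n(V)\bigr).
$$
For each rational $r\in(0,1)$ and integer $k\ge1$, choose $s\le r$ with $a(s)>\bar a(r)-1/k$. Let the grids increase to the set of all these points. Then $\bar a_n(v)\uparrow\bar a(v)$ at every continuity point of $\bar a$. The conditional distribution functions of $C^-$ are continuous, so the lower bound follows.

*Sharpness.* Fix $\delta>0$ and define
$$
\tau(u):=\inf\{s\in(0,1):Q^+(u,s)\le\kappa(s)+\delta\}.
$$
The set is nonempty because $Q^+(u,s)\le1-s$, and $\tau$ is nondecreasing. Follow the upper envelope until time $\tau(u)$ and the lower envelope afterwards:
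$$
Q(u,v):=\begin{cases}Q^+(u,v),&v\le\tau(u),\\ \Phi^-_{\tau(u),v}\bigl(Q^+(u,\tau(u))\bigr),&v>\tau(u).\end{cases}
$$
We claim that, for $v\in(0,1)$,
$$
Q(u,v)>\kappa(v)+\delta\ \text{ if }v<\tau(u),\qquad Q(u,v)\le\kappa(v)+\delta\ \text{ if }v>\tau(u). \tag{4.4}
$$
The first statement follows from the definition of $\tau$. For the second, take $s_k\to\tau(u)$ in the set defining $\tau(u)$, with $s_k\le v$. By (2.2) and (4.1), $\Phi^-_{s_k,v}(Q^+(u,s_k))\le\kappa(v)+\delta$. Pass to the limit using (2.2).

Next, $Q(u,v)\le Q(u',v)$ whenever $u<u'$. Up to time $\tau(u)$, both equal $Q^+$. Between $\tau(u)$ and $\tau(u')$, they are separated by (4.4). After $\tau(u')$, both follow the order-preserving flow $\Phi^-$.

The speed $k(u,v):=-\partial_vQ(u,v)$ equals $H_v^+(Q(u,v))$ before $\tau(u)$ and $H_v^-(Q(u,v))$ after it. It is nondecreasing in $u$, because $Q$ and $\tau$ are and $H^-\le H^+$. Thus
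$$
C(u,v):=u-Q(u,v)=\int_0^vk(u,s)\,ds
$$
assigns nonnegative mass to rectangles. Since $Q(0,v)=0$, $Q(1,v)=1-v$ and $Q(u,1)=0$, it is a copula.

For almost every $v$, we have $K(u\mid v)=k(u,v)$ and $v\ne\tau(u)$ for all rational $u$. Right continuity then gives (3.1) for all $u$, so $C\in\mathcal D(H^-,H^+)$. For such a $v$, pick a rational $u\in[b(v),b(v)+\delta]\cap[0,1]$. Then $Q^+(u,v)\le f(v)+\delta\le\kappa(v)+\delta$, so $\tau(u)<v$. By (4.4),
$$
K(b(v)\mid v)\le K(u\mid v)\le H_v^-(\kappa(v)+\delta).
$$
Integrate over $v$ and let $\delta\downarrow0$. ∎

**Remark.** If $C^-$ is the independence copula and $H^+\equiv1$, the bound is
$$
\int_0^1\sup_{s\le v}\frac{(b_t(s)-s)_+}{1-s}\,dv .
$$
Without the running maximum, this is one of the integrated bounds of Frandsen and Lefgren (2021). For exponential outcomes with means $1$ and $2$ and $t=0$, it equals $1/2$. The Makarov bound is $1/4$, and the value under independence is $2/3$.

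### 4.2 The Identified Set under Bounded Odds

In an odds band the kernel cannot jump from one envelope to the other. Lowering the probability of benefit at one treated rank can then raise it at later ranks. The following lemma shows that this trade-off involves only one number per rank.

**Lemma 4.2** (Single crossing). *Let $H,H^*$ be kernels, let $Q$ be the quadrant function of $C_H$, and put $x(v):=Q(b_t(v),v)$. Suppose that, for almost every $v$,*
$$
H_v^*(x(v))=H_v(x(v)),\qquad H_v^*\ge H_v\ \text{ on }[x(v),\infty).
$$
*Then $B_t(C_{H^*})\le B_t(C_H)$. Reversing the inequality in the hypothesis reverses the conclusion.*

*Proof.* Fix $v$ and put $u=b(v)$. For $s\le v$ we have $u\ge b(s)$, hence $Q(u,s)\ge x(s)$. Therefore
$$
\partial_sQ(u,s)=-H_s(Q(u,s))\ge-H_s^*(Q(u,s)).
$$
Comparison gives $Q^*(b(v),v)\le x(v)$, where $Q^*$ belongs to $C_{H^*}$. By (1.1),
$$
B(C_{H^*})=\int_0^1H_v^*\bigl(Q^*(b(v),v)\bigr)dv\le\int_0^1H_v^*(x(v))\,dv=B(C_H).
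$$
The reverse case is identical. ∎

For a Borel function $\lambda:[0,1)\to[1,\infty]$, define
$$
\underline H_v^\lambda:=\min\{H_v^+,\ \lambda(v)H_v^-\},\qquad
\overline H_v^\lambda:=\max\{H_v^-,\ H_v^+/\lambda(v)\}.
$$
When $\lambda(v)=\infty$, these are read as $H_v^+$ and $H_v^-$, respectively. At each $v$, the odds of either kernel equal those of one envelope up to some value of $q$ and those of the other envelope beyond it.

**Theorem 4.3** (Identified set in an odds band). *For arbitrary marginals, envelopes as in Definition 3.2, and every $t\in\mathbb R$,*
$$
\bigl\{B_t(C):C\in\mathcal O(H^-,H^+)\bigr\}=\Bigl[\ \min_\lambda B_t\bigl(C_{\underline H^\lambda}\bigr),\ \ \max_\lambda B_t\bigl(C_{\overline H^\lambda}\bigr)\ \Bigr].
$$
*Both extrema are attained.*

*Proof.* Both families lie in the odds band. Indeed,
$$
\underline H^\lambda/H^-=\min\{H^+/H^-,\lambda\},\qquad \overline H^\lambda/H^-=\max\{1,H^+/(\lambda H^-)\}
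$$
are nonincreasing, while
$$
\underline H^\lambda/H^+=\min\{1,\lambda H^-/H^+\},\qquad \overline H^\lambda/H^+=\max\{H^-/H^+,1/\lambda\}
$$
are nondecreasing.

Let $C_H$ be in the band and put $x(v)=Q(b(v),v)$. Where $x(v)>0$, set
$$
\lambda_1(v):=\frac{H_v(x(v))}{H_v^-(x(v))},\qquad \lambda_2(v):=\frac{H_v^+(x(v))}{H_v(x(v))}.
$$
Where $x(v)=0$, set both to $\infty$. Then $\underline H_v^{\lambda_1}$ and $\overline H_v^{\lambda_2}$ agree with $H_v$ at $x(v)$. The two monotone ratios, together with $H^-\le H\le H^+$, give
$$
\overline H_v^{\lambda_2}\le H_v\le\underline H_v^{\lambda_1}\quad\text{on }[x(v),\infty).
$$
Lemma 4.2 yields
$$
B\bigl(C_{\underline H^{\lambda_1}}\bigr)\le B(C_H)\le B\bigl(C_{\overline H^{\lambda_2}}\bigr).
$$
By Lemma A.1, the identified set is a compact interval. Apply the last display to copulas attaining its endpoints. ∎

### 4.3 From Point Identification to the Makarov Bounds

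Write $[L_\Gamma(t),U_\Gamma(t)]$ for the identified set in $\mathcal O_\Gamma$. Let $K_\rho$ and $J_\rho$ be the functions $K$ and $J$ of $C_\rho$. Define
$$
W_t(u,s):=K_\rho(b_t(s)\mid s)-\int_s^1\mathbf 1\{b_t(v)<u\}\,\frac{K_\rho(b_t(v)\mid s)\,c_\rho(b_t(v),v)}{J_\rho(b_t(v),s)}\,dv
$$
and
$$
\sigma_t:=\int_0^1\int_{b_t(s)}^1|W_t(u,s)|\,\frac{c_\rho(u,s)}{K_\rho(u\mid s)}\,du\,ds .
$$

**Theorem 4.4** (Stability). *Let Assumption 3.3 hold.*

*(i) Every $C\in\mathcal D_\Gamma$, and hence every $C\in\mathcal O_\Gamma$, satisfies*
$$
\sup_t|B_t(C)-B_t(C_\rho)|\le5\sqrt{\Gamma-1}.
$$

*(ii) For fixed marginals, $\rho$ and $t$, we have $\sigma_t<\infty$. As $\Gamma\downarrow1$,*
$$
L_\Gamma(t)=B_t(C_\rho)-\sigma_t\log\Gamma+o(\log\Gamma),\qquad
U_\Gamma(t)=B_t(C_\rho)+\sigma_t\log\Gamma+o(\log\Gamma).
$$

*(iii) As $\Gamma\to\infty$, the endpoints converge to the Makarov bounds:*
$$
L_\Gamma(t)\downarrow\inf_\pi\pi(Y_1-Y_0\ge t),\qquad U_\Gamma(t)\uparrow\sup_\pi\pi(Y_1-Y_0>t),
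$$
*where $\pi$ ranges over all couplings of $\mu$ and $\nu$.*

The constant in (i) depends on neither the marginals nor $\rho$. Uniform closeness of copulas alone would not give this. As $\rho\to1$, the copula concentrates near the diagonal, so a very small displacement can move most of its mass across the curve $u=b_t(v)$. The proof is in the appendix.

## 5 Application to Causal Inference

### 5.1 Estimating the Worst-Case Probability of Harm

Suppose that an experiment provides independent samples of size $n$ from $\mu$ and $\nu$. Let $L(t)$ be the bound of Theorem 4.1 for the model $\mathcal D(H^\rho,1)$. It can be estimated with one run of Sinkhorn's algorithm.

Substitute the empirical quantile functions and Sinkhorn potentials into (3.2). This gives a piecewise constant copula density $\hat c$, with quadrant function $\hat Q$. Put $\hat b_t(s)=F_n(G_n^{-1}(s)-t)$, where $F_n,G_n$ are the empirical distribution functions. Solve $\hat Q(\hat a_t(s),s)=(\hat b_t(s)-s)_+$ and set
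$$
\hat L(t):=\int_0^1\int_0^{\sup_{s\le v}\hat a_t(s)}\hat c(u,v)\,du\,dv .
$$

**Proposition 5.1** (Estimation). *Let Assumption 3.3 hold with $\rho$ fixed and with both densities bounded away from zero and infinity. Then*
$$
\sup_t|\hat L(t)-L(t)|=O_P(n^{-1/2}\log n).
$$

### 5.2 Treatments That Improve Every Quantile

We return to the opening example. Without a restriction on the copula, improving every quantile is compatible with harming almost everyone. A constant bound on the local odds excludes this, and the optimal guarantee is explicit.

**Theorem 5.2** (Guarantee under dominance). *Let $\theta\in(0,1)$ and suppose that $G^{-1}(v)-F^{-1}(v)\ge t$ for all $v\in(0,1)$. Suppose that $C$ has a kernel $H$ such that, for almost every $v$, the ratio $H_v(q)/q^\theta$ is nonincreasing on $\{q>0:q\ge Q(v,v)\}$. Then*
$$
\mathbb P(Y_1-Y_0\ge t)\ge\theta^{\theta/(1-\theta)} .
$$
*If $\mu$ is atomless and $\nu$ is its shift by $t$, the right side is the infimum over all such copulas.*

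The hypothesis bounds the odds of a violation by $\theta$ among pairs with $\max(U,U')\ge\min(V,V')$. The guarantee is at least one half exactly when $\theta\le1/2$. Values $\theta<1/2$ force an asymmetric copula, since a symmetric copula with a kernel has $\mathbb P(U\le V)=1/2$. At $\theta=d/(d+1)$, the constant is $(d/(d+1))^d$, the one in Grünbaum's (1960) inequality for convex bodies.

### 5.3 Covariate Adjustment

Under unconfoundedness and overlap, the marginals given a covariate $X=x$ are identified. Theorems 4.1 and 4.3 then apply within each stratum, with envelopes that may depend on $x$. Averaging the conditional bounds gives valid bounds on the overall TED.

Suppose that Assumption 3.3 holds in each stratum and that each conditional copula lies in its own class $\mathcal D_\Gamma$. By Theorem 4.4(i), the overall TED is within $5\sqrt{\Gamma-1}$, in Kolmogorov distance, of the TED given by the conditional Bregman-Sinkhorn model. No uniformity across strata is needed beyond the common $\Gamma$.

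## A Proofs

### A.1 Proofs for Sections 2 and 3

Consider any copula and fix $v<1$. The function $Q(\cdot,v)$ is continuous and nondecreasing. For $q\in[0,1-v]$, let $u_q$ be the largest $u$ with $Q(u,v)=q$. Then
$$
\mathbb P(N\le q\mid V=v)=K(u_q\mid v), \tag{A.1}
$$
$$
\mathbb P(N<Q(u,v)\mid V=v)\le K(u\mid v)\le\mathbb P(N\le Q(u,v)\mid V=v). \tag{A.2}
$$
Since $H^-_v$ is continuous, (A.2) shows that Definition 3.1 implies (3.1). The converse follows from (A.1).

*Proof of Proposition 2.2.* Set $Q(u,v)=\Phi_{0,v}(u)$. Both $0$ and $1-v$ solve (2.1), so $Q(0,v)=0$, $Q(1,v)=1-v$ and $Q(u,1)=0$. Thus $u\mapsto H_v(Q(u,v))$ is a continuous distribution function on $[0,1]$.

Draw $V$ uniformly and then $U$ from this distribution. By (2.1), $\mathbb P(U\le u,V\le v)=u-Q(u,v)$. Hence $U$ is uniform and $Q$ is the quadrant function. By (A.1), this copula has kernel $H$.

Conversely, if a copula has kernel $H$, then (A.2) gives $K(u\mid v)=H_v(Q(u,v))$. So $Q(u,\cdot)$ solves (2.1) with initial value $u$, which determines it. ∎

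*Proof of Proposition 2.3.* We have $\partial_uQ=J\ge(1-v)/M$. So $H_v(Q(u,v)):=K(u\mid v)$ defines a Lipschitz distribution function $H_v$, with $H_v'(Q)=c/J$ almost everywhere. By (A.1), $H$ is the kernel.

Condition on $\max(U,U')=u$ and $\min(V,V')=v$. In a violation, one individual is at $(u,v)$ and the other is in $\{U<u,V>v\}$. This configuration has density $2cQ$. Otherwise, one has $U=u$, $V>v$ and the other has $V=v$, $U<u$, which has density $2JK$. The ratio is $cQ/(JK)=QH_v'(Q)/H_v(Q)$.

Finally, each of $c$, $Q/\{u(1-v)\}$, $J/(1-v)$ and $K/u$ lies in $[M^{-1},M]$. ∎

### A.2 Proofs for Section 4

*Proof of Theorem 4.4(i).* Let $Q_\rho$ be the quadrant function of $C_\rho$, and put
$$
R(u,v):=\mathbb P_{C_\rho}(U>u,V\le v).
$$
Then $R(u,0)=0$ and $\partial_vR=1-K_\rho$. For $p>0$, the function $x_p:=Q_\rho+(p-1)R$ starts from $u$ at $v=0$ and satisfies
$$
-\partial_vx_p=1-p(1-K_\rho).
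$$
For $p=\Gamma$, Bernoulli's inequality bounds the right side above by $K_\rho^\Gamma=H_v^-(Q_\rho)\le H_v^-(x_p)$. For $p=1/\Gamma$, it bounds the right side below by $K_\rho^{1/\Gamma}=H_v^+(Q_\rho)\ge H_v^+(x_p)$. By (3.1) and comparison, $x_{1/\Gamma}\le Q\le x_\Gamma$. With $\eta:=\Gamma-1$, this gives
$$
|Q-Q_\rho|\le\eta R. \tag{A.3}
$$

For $u'>u$ and $v'<v$, formula (3.2) gives $c_\rho(u,v)c_\rho(u',v')\le c_\rho(u,v')c_\rho(u',v)$. Integrating over $u'$ and $v'$ yields
$$
c_\rho R\le1. \tag{A.4}
$$
So the bound (A.3) is small wherever the density is large. We now approximate the curve $u=b(v)$ by steps whose size is proportional to $R$.

Fix $\zeta\in(0,1/2]$ and $\iota>0$, and put $\tilde R=R+\iota$ and $M=\max c_\rho$. Complete the graph of $b$ to a continuous monotone curve from $(0,0)$ to $(1,1)$. Starting at $(u_0,v_0)=(0,0)$, choose successive points $(u_i,v_i)$ on it with
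$$
\ell_i:=(u_i-u_{i-1})+(v_i-v_{i-1})=\zeta\tilde R(u_{i-1},v_{i-1}).
$$
The last step may be shorter. There are finitely many steps, and $\sum_i\ell_i=2$. Let $A_i=[u_{i-1},u_i]\times[v_{i-1},v_i]$.

The function $R$ is 1-Lipschitz in each variable. Hence, on $A_i$, the ratio $\tilde R/\tilde R(u_{i-1},v_{i-1})$ lies in $[1-\zeta,1+\zeta]$. The area of $A_i$ is at most $\ell_i^2/4$, and $c_\rho\tilde R\le1+M\iota$ by (A.4). Therefore
$$
\sum_i\mathbb P_{C_\rho}(A_i)\le\sum_i\frac{\zeta\ell_i(1+M\iota)}{4(1-\zeta)}\le\zeta(1+M\iota).
$$
Also $\max_{A_i}R\le(1+\zeta)\ell_i/\zeta$. For the last box this holds because $R(1,1)=0$. Thus $\sum_i\max_{A_i}R\le3/\zeta$.

For every copula,
$$
\sum_i\bigl[Q(u_{i-1},v_{i-1})-Q(u_{i-1},v_i)\bigr]\le B(C)\le\sum_i\bigl[Q(u_i,v_{i-1})-Q(u_i,v_i)\bigr].
$$
Under $C_\rho$, the two sums differ by $\sum_i\mathbb P_{C_\rho}(A_i)$. By (A.3), each sum changes by at most $6\eta/\zeta$ when $C_\rho$ is replaced by $C$. Letting $\iota\downarrow0$, we obtain
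$$
|B(C)-B(C_\rho)|\le\zeta+6\eta/\zeta .
$$
If $0<\sqrt{6\eta}\le1/2$, take $\zeta=\sqrt{6\eta}$ and use $2\sqrt6<5$. If $\sqrt{6\eta}>1/2$, the claimed bound exceeds one. The case $\eta=0$ follows from (A.3). ∎

*Proof of Theorem 4.4(ii).* Put $\gamma=\log\Gamma$, and choose $M>1$ with $M^{-1}\le c_\rho\le M$. On $[0,1-v]$, the derivative $h_v:=\partial_qH_v^\rho$ satisfies $h_v(Q_\rho)=c_\rho/J_\rho$. It is jointly continuous for $v<1$, and
$$
M^{-2}\le(1-v)h_v\le M^2. \tag{A.5}
$$

The kernels in $\mathcal O_\Gamma$ are exactly those with $\partial_q\log H=e^{\gamma\xi}\,\partial_q\log H^\rho$ for a measurable $\xi$ with $|\xi|\le1$. View $\xi$ as a function of $(u,v)$ through $q=Q_\rho(u,v)$. Since $(z+z^2)e^{-z/2}$ is bounded for $z=-\log H^\rho\ge0$, Taylor's formula gives, uniformly,
$$
H=H^\rho-\gamma D+O(\gamma^2),\qquad
D_v(Q_\rho(u,v)):=K_\rho(u\mid v)\int_u^1\xi(w,v)\frac{c_\rho(w,v)}{K_\rho(w\mid v)}\,dw.
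$$
We have $|D|\le1/e$. As a function of $k=K_\rho(u\mid v)$, $D$ has derivative at most $1+|\log k|$ in absolute value. Its modulus of continuity therefore does not depend on $\xi$.

Let $\Delta=(Q-Q_\rho)/\gamma$, and let $\bar h$ be the average of $h_v$ between $Q_\rho$ and $Q$. Then
$$
\partial_v\Delta=-\bar h\Delta+D_v(Q)+O(\gamma),\qquad\Delta(u,0)=0.
$$
By (A.5), $|\Delta|\le A(1-v)^{M^{-2}}$ for a constant $A$. In particular, $\bar h|\Delta|$ has an integrable bound that does not depend on $u$, $\xi$ or small $\gamma$.

Since $Q-Q_\rho=O(\gamma)$, we may replace $\bar h$ by $h_v(Q_\rho)$ and $D_v(Q)$ by $D_v(Q_\rho)$. The error is $o(1)$, uniformly in $u$, $\xi$ and $v$ bounded away from one. Using $\partial_vJ_\rho=-h_v(Q_\rho)J_\rho$, we find
$$
\Delta(u,v)=J_\rho(u,v)\int_0^v\frac{D_s(Q_\rho(u,s))}{J_\rho(u,s)}\,ds+o(1).
$$
By (1.1) and the integrable bound, uniformly in $\xi$,
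$$
\frac{B(C_H)-B(C_\rho)}\gamma=\int_0^1\Bigl[c_\rho(b(v),v)\int_0^v\frac{D_s(Q_\rho(b(v),s))}{J_\rho(b(v),s)}\,ds-D_v\bigl(Q_\rho(b(v),v)\bigr)\Bigr]dv+o(1).
$$
Insert the definition of $D$ and apply Fubini's theorem. The integral becomes
$$
-\int_0^1\int_{b(s)}^1\xi(u,s)\,W(u,s)\,\frac{c_\rho(u,s)}{K_\rho(u\mid s)}\,du\,ds.
$$
For $u>b(s)$, the two nonnegative terms defining $W$ sum to at most $(1+M^2)K_\rho(u\mid s)$. This justifies Fubini's theorem and shows that $\sigma_t<\infty$. The extremes over $|\xi|\le1$ are $\pm\sigma_t$. ∎

*Proof of Theorem 4.4(iii).* The classes $\mathcal O_\Gamma$ increase with $\Gamma$. By Proposition 2.3, their union contains every copula whose density is bounded away from zero and infinity. Such copulas are uniformly dense among all copulas: take a checkerboard approximation and mix in a small amount of independence.

Uniform convergence of copulas implies weak convergence of the corresponding couplings. The portmanteau theorem gives
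$$
\lim_\Gamma L_\Gamma(t)\le\inf_\pi\pi(Y_1-Y_0\ge t),\qquad \lim_\Gamma U_\Gamma(t)\ge\sup_\pi\pi(Y_1-Y_0>t).
$$
The reverse of the first inequality is immediate. For the second, a copula with a kernel has continuous $K(\cdot\mid v)$. Since $\mu$ is atomless, it gives $\mathbb P(Y_1-Y_0=t)=0$. ∎

### A.3 Proofs for Section 5

*Proof of Proposition 5.1.* For fixed $\epsilon$, the sum of the empirical Sinkhorn potentials converges to $\phi_\rho(y_0)+\psi_\rho(y_1)$ uniformly on $\mathcal Y^2$ at rate $O_P(n^{-1/2})$ (Goldfeld et al., 2024; Liang, 2026, Theorem 4.4). The functions $F$, $F^{-1}$ and $G^{-1}$ are Lipschitz. So the empirical distribution and quantile functions converge uniformly at the same rate, and
$$
\delta:=\|\hat c-c_\rho\|_\infty+\sup_t\|\hat b_t-b_t\|_\infty=O_P(n^{-1/2}).
$$

Let $M^{-1}\le c_\rho\le M$. The equations defining $a_t$ and $\hat a_t$ give $|Q_\rho(\hat a_t(s),s)-Q_\rho(a_t(s),s)|\le2\delta$. Since $\partial_uQ_\rho\ge(1-s)/M$, the two running maxima differ at $v$ by at most $\min\{1,2M\delta/(1-v)\}$. Hence
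$$
\sup_t|\hat L(t)-L(t)|\le\delta+M\int_0^1\min\Bigl\{1,\frac{2M\delta}{1-v}\Bigr\}dv=O_P(n^{-1/2}\log n).\qquad∎
$$

*Proof of Theorem 5.2.* Dominance gives $b(v)\ge v$, so it su�ices to bound $\mathbb P(U\le V)$. Fix $\delta>0$ and put
$$
x(v):=Q(\min\{v+\delta,1\},v)\ge\min\{\delta,1-v\}.
$$
Define $\ell(v)$ by $H_v(x(v))=(x(v)/\ell(v))^\theta$. The hypothesis gives $x(v)\le\ell(v)\le1-v$ for almost every $v$. In particular, $\log x$ and $\log\ell$ are integrable.

Let $\varphi(q)=q^{1-\theta}/(1-\theta)$. Fix $u\in(0,1)$ and put $z(s)=Q(\min\{u+\delta,1\},s)$ for $s\le u$. Then $z(s)\ge\max\{x(s),u-s\}$, so
$$
-\frac d{ds}\varphi(z(s))=\frac{H_s(z(s))}{z(s)^\theta}\le\min\{(u-s)^{-\theta},\ell(s)^{-\theta}\}.
$$
Since $z(u)=x(u)$ and $\varphi(z(0))\ge\varphi(u)=\int_0^u(u-s)^{-\theta}ds$, integration gives
$$
\varphi(x(u))\ge Z(u):=\int_0^u\bigl[(u-s)^{-\theta}-\ell(s)^{-\theta}\bigr]_+ds=\int_0^\infty\theta r^{-\theta}A_r(u)\,dr,
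$$
where
$$
A_r(u):=r^{-1}\,\mathrm{Leb}\{s\in(0,1):u-r<s<u,\ \ell(s)>r\}.
$$
We have $0\le A_r\le1$. Because $s+\ell(s)\le1$, also $\int_0^1A_r(u)\,du=\mathrm{Leb}\{\ell>r\}$. For every $r_0\ge0$, it follows that
$$
\int_0^1\bigl(Z-\theta\varphi(r_0)\bigr)_+\le\int_{r_0}^\infty\theta r^{-\theta}\,\mathrm{Leb}\{\ell>r\}\,dr=\int_0^1\bigl(\theta\varphi(\ell)-\theta\varphi(r_0)\bigr)_+,
$$
with equality at $r_0=0$.

Thus $Z$ is smaller than $\theta\varphi(\ell)$ in the convex order. Apply this to the concave function $\log(\cdot+\eta)$ and let $\eta\downarrow0$. We get $\int\log\varphi(x)\ge\int\log(\theta\varphi(\ell))$, that is,
$$
\int_0^1\log(x/\ell)\ge\frac{\log\theta}{1-\theta}.
$$
By Jensen's inequality,
$$
\mathbb P(U\le V+\delta)=\int_0^1(x/\ell)^\theta\ge\theta^{\theta/(1-\theta)}.
$$
Let $\delta\downarrow0$.

For sharpness, note that $b(v)=v$ under the stated marginals. Take
$$
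H_v(q)=\min\Bigl\{1,\Bigl(\frac{q_+}{\min\{\delta,1-v\}}\Bigr)^\theta\Bigr\},
$$
which satisfies the hypothesis. For $u\in[\delta,1-\delta]$, we have $Q(u,s)=u-s$ until $s=u-\delta$. From then until $s=u$, the value $\varphi(Q(u,s))$ decreases at rate $\delta^{-\theta}$. Hence $\varphi(Q(u,u))=\theta\varphi(\delta)$ and $K(u\mid u)=\theta^{\theta/(1-\theta)}$. Therefore $B(C_H)\le\theta^{\theta/(1-\theta)}+2\delta$. ∎

### A.4 Proof of an Auxiliary Lemma

**Lemma A.1** (Compactness). *For envelopes as in Definition 3.2, the set $\{B_t(C):C\in\mathcal O(H^-,H^+)\}$ is a compact interval.*

*Proof.* For an admissible kernel and $0\le q<q'$,
$$
0\le H_v(q')-H_v(q)\le H_v^+(q')\Bigl(1-\frac{H_v^-(q)}{H_v^-(q')}\Bigr).
$$
The first factor is small for $q'$ near zero. Away from zero, the second is uniformly small when $q'-q$ is small. So, for each $v$, all admissible $H_v$ share a modulus of continuity bounded by one.

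Take a sequence $H^n$ of admissible kernels. Along a subsequence, $v\mapsto H_v^n(q)$ converges weakly in $L^2(0,1)$ for every rational $q$. After cross-multiplication, the constraints at rational points are countably many linear inequalities with bounded coefficients. They pass to the weak limits, as do the boundary values. The limits therefore extend continuously in $q$ to an admissible kernel $H$.

Let $x$ be a bounded measurable function and $w\in[0,1]$. Then
$$
\int_0^wH_v^n(x(v))\,dv\longrightarrow\int_0^wH_v(x(v))\,dv. \tag{A.6}
$$
This holds for simple rational-valued $x$ by weak convergence. It holds in general by the common modulus and dominated convergence. For the same reason, $x$ on the left may be replaced by any $x_n$ converging uniformly to $x$.

The quadrant functions $Q^n$ are 1-Lipschitz in each variable, so a further subsequence converges uniformly. By (A.6), the limit solves (2.1) for $H$, and is thus the quadrant function of $C_H$. Applying (A.6) with $x_n(v)=Q^n(b(v),v)$ gives $B(C_{H^n})\to B(C_H)$. This proves compactness.

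The admissible kernels form a convex set. The same subsequence argument shows that $B$ is continuous along every segment of kernels. Its image is therefore connected. ∎
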